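# Tight Hardness and Approximation Results for Grasp-Optimal Closed Tours in Slotted Tabletop Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies labeled tabletop rearrangement with overhand grasps when objects sit in slots, so that a start pose and a goal pose either coincide or are disjoint. The minimum number of grasps is then immediate. What remains is to minimize end-effector travel among the plans that attain it. For closed tours and a fixed number of external buffer sites, the best polynomial-time approximation ratio is shown to be exactly 3, unless P = NP. The algorithm works in every metric. The hardness holds on a single row of evenly spaced slots, where the problem without overlaps can be solved exactly. It holds when no buffer is needed, and also when a full row is permuted using one buffer site of unlimited capacity. The proof rests on a gap theorem for strings: it is NP-hard to tell whether a shortest common supersequence saves almost all or almost none of the length of the concatenation.

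## I. Introduction

Test tubes in a rack, parts in a tray and cartons on a shelf all occupy designated slots. A robot that reorders them carries one object at a time and must empty a slot before refilling it. A good plan uses as few grasps as possible and, subject to that, moves the end-effector as little as possible.

Han, Stiffler, Krontiris, Bekris and Yu [1] formalized this two-level objective as Tabletop Object Rearrangement with Overhand grasps (TORO). They relate instances without overlaps to the Euclidean TSP, and trace the added difficulty of overlaps to the feedback vertex set (FVS) problem on a dependency graph. Two details of their evaluation suggest a second source of difficulty. Their solver spends nearly all of its time on travel rather than on the FVS. Moreover, their largest hardware scenario permutes objects among fixed places. In such a task the dependency graph consists of disjoint cycles, and the FVS is trivial.

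This leads to the question considered here: *how hard do overlaps make rearrangement once the FVS problem is gone?* For slotted instances in which the end-effector returns to its rest position, the paper proves the following.

1. Approximating the travel of the best grasp-optimal plan within any constant below 3 is NP-hard, even on one row of slots with at most one buffer site (Theorem V.1).
2. Ratio 3 is achievable in polynomial time, in any metric, for any fixed number of buffer sites (Theorem V.2). The guarantee is against the best choice of minimum FVS, buffer assignment and action order.

In a slotted instance, each vacancy moves along a prescribed chain of slots. Following a single vacancy can cost three times the distance over which objects are carried, while three suitably synchronized vacancies can be followed for the price of one. The hardness comes from deciding whether chains can be synchronized. This is captured by a theorem on common supersequences (Theorem IV.1).

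Section II discusses prior work and Section III states the problem. Section IV treats supersequences, and Section V proves the two rearrangement theorems. Section VI concludes. One lemma is proved in the Appendix.

## II. Contribution Relative to Prior Work

*Tabletop rearrangement* is NP-hard for both grasps and travel [1]. Later work addresses the number of buffers in simultaneous use [2] and search-based travel minimization [3]. The slotted setting also appears as warehouse reshuffling, which has been treated by optimization models and heuristics [4]. No tight approximation ratio for slotted travel appears to have been known. With a gripper that can swap the held object for the one in a slot, a labeled row can be rearranged optimally in polynomial time [5]. Theorem V.1 shows how much changes with an ordinary gripper.

The *stacker crane problem* is the case without overlaps. It is polynomial on a line [6] and has a classical 9/5-approximation in general metrics [7]. The algorithm below borrows the plan of [7], which is to form closed walks by a matching and then connect them. Here a closed walk can be entered only at certain points, so the connection is made by an arborescence.

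The *precedence-constrained TSP* was linked to the shortest common supersequence (SCS) problem by Charikar, Motwani, Raghavan and Silverstein [8], and that link is the starting point here. Jiang and Li [9] showed that SCS has no constant-factor approximation unless P = NP. Their statement does not suffice for the present purpose, because it allows both sides of the gap to be highly compressible, and threefold compression already gives the robot its full saving. Theorem IV.1 places the gap between almost total compression and almost none.

*Hardness of ordering problems* supplies the tools for that theorem. The test in the Appendix adapts the cyclic-shift tests of Guruswami et al. [10] and Svensson [11]. The idea that an ordering has few influential coordinates also comes from [10]. Those papers assume the Unique Games Conjecture. Since a supersequence may repeat letters, the 2-to-1 Games Theorem [12] is enough here, and the recently announced proof of the conjecture [13] is not used.

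## III. Problem Statement

### A. Tabletop Object Rearrangement with Slots

Labeled objects $o_1,\dots,o_n$ have pairwise disjoint start poses $s_i$ and pairwise disjoint goal poses $g_i$. Poses are identified with their grasp points. An instance is *slotted* if a start and a goal that overlap are equal. Objects already at their goals stay in place and are not counted in $n$.

As in [1], temporary placements are external. There are $k$ *buffer sites*, disjoint from all starts and goals. Each has a capacity of at least one, possibly unlimited. An *action* carries one object to its goal, which must be vacant, or to a site with spare capacity. A *plan* is a sequence of actions that brings every object to its goal. Instances are assumed to admit a plan.

### B. Optimization Criteria

The end-effector starts and ends at a rest position $r$. Pairwise distances are given and form a metric $\operatorname{dist}$. The *travel* of a plan is $L+E$, where $L$ is the distance covered with an object and $E$ the distance covered empty-handed. A plan is *grasp-optimal* if it has the fewest possible actions.

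**Problem 1. TORO with Slots (TORO-S).** Given a slotted instance, find a grasp-optimal plan of minimum travel.

This minimum is denoted by OPT.

## IV. Shortest Common Supersequences (SCS)

A *family* $F$ is a multiset of strings, and $\|F\|$ is its total length. An *occurrence* is a position in one of its strings. Let $\operatorname{scs}(F)$ be the length of a shortest string containing every member of $F$ as a subsequence. For a string $S$, put
$$\operatorname{cov}(S)=\frac1{\|F\|}\sum_{w\in F}\operatorname{lcs}(S,w),$$
where $\operatorname{lcs}$ is the length of a longest common subsequence. The alphabet is part of the input.

**Lemma IV.1.** For all $\varepsilon,\delta\in(0,1)$, it is NP-hard to distinguish the following cases for a family $F$.

- YES: some $S$ that uses each letter at most four times has $\operatorname{cov}(S)\ge1-\varepsilon$.
- NO: every $S$ without repeated letters has $\operatorname{cov}(S)\le\delta$.

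*Proof:* See the Appendix. ∎

**Theorem IV.1.** For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish families with $\operatorname{scs}(F)\le\varepsilon\|F\|$ from families with $\operatorname{scs}(F)\ge(1-\varepsilon)\|F\|$.

*Proof:* Take $F$ from Lemma IV.1 with $\delta=\varepsilon^3$. Let $N=\|F\|$, and let $N_a$ be the number of occurrences of letter $a$. After discarding unused letters and duplicating the family, assume that every $N_a\ge1/\varepsilon$. Choose a power of two $R_a$ with
$$\varepsilon N_a\le R_a<2\varepsilon N_a .$$

Let $\mathbb F$ be a field of characteristic two whose size $Q$ satisfies $N\le Q<2N$, and fix an order of its elements. For each $a$, fix a surjective $\mathbb F_2$-linear map $\phi_a$ from $\mathbb F$ onto a space of size $R_a$. Name the $N$ occurrences by distinct elements of $\mathbb F$. Replace each occurrence $z$ of letter $a$ by the word
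$$\big((a,t,\phi_a(tz))\big)_{t\in\mathbb F}.$$
The resulting family $F'$ has total length $NQ$.

Words of different original letters have no letter in common. The words of distinct occurrences $z,z'$ of $a$ have exactly $Q/R_a$ letters in common, one for each $t$ with $t(z-z')\in\ker\phi_a$.

In the YES case, replace each $a$ in $S$ by the list of all $QR_a$ letters $(a,t,c)$, sorted by $t$. The result has length at most $4Q\sum_aR_a\le8\varepsilon NQ$ and accommodates the words of all covered occurrences. Inserting the other words individually gives $\operatorname{scs}(F')\le9\varepsilon NQ$.

In the NO case, embed $F'$ in a common supersequence $S'$. Assign to each occurrence of $F$ the interval of $S'$ spanned by its word. Along any string of $F$, these intervals are disjoint and increasing.

For each letter $a$, repeat the following step while possible. If some position of $S'$ lies in the intervals of more than $\varepsilon R_a$ unmarked occurrences of $a$, mark them all and record that position for $a$. Each letter receives at most $N_a/(\varepsilon R_a)\le\varepsilon^{-2}$ records.

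For a fixed $i$, sort the letters that have an $i$th record by the position of that record. This gives a string without repeated letters. In each member of $F$, the occurrences marked by $i$th records form a subsequence of this string. Hence $i$th records mark at most $\delta N$ occurrences, and at most $\varepsilon^{-2}\delta N=\varepsilon N$ occurrences are marked in total.

Now scan the unmarked occurrences of $a$ by the left endpoints of their intervals. An earlier interval that meets the current one contains its left endpoint, so there are at most $\varepsilon R_a$ such intervals. Each of their words shares at most $Q/R_a$ positions with the current word. The current word therefore occupies at least $(1-\varepsilon)Q$ positions not counted before. Summing over all letters gives $|S'|\ge(1-\varepsilon)^2NQ$.

Running the construction with $\varepsilon/9$ in place of $\varepsilon$ proves the theorem. ∎

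## V. TORO with Slots (TORO-S)

### A. The Dependency Graph and Hardness of TORO-S

The dependency graph has an arc from $o_i$ to $o_j$ when $g_i=s_j$. All in-degrees and out-degrees are at most one, so its components are paths and cycles. An isolated vertex counts as a path.

A *chain* is a sequence of locations $P=(p_0,\dots,p_m)$ together with $m$ actions, of which the $j$th carries an object from $p_j$ to $p_{j-1}$. Its *load* is $\Lambda(P)=\sum_j\operatorname{dist}(p_{j-1},p_j)$, and its *entry* is $p_1$.

- A path determines one chain. Its *head* $p_0$ is a goal but not a start, and its *tail* $p_m$ is a start but not a goal.
- A cycle determines a chain once a *break* $(o_i,b)$ is chosen, consisting of one of its objects and a site. In this chain $p_0=p_m=b$, $p_1=s_i$ and $p_{m-1}=g_i$.

**Observation V.1.** If there are $c$ cycles, a grasp-optimal plan has $n+c$ actions. These plans are exactly those obtained by choosing a break for each cycle and interleaving the chains, while respecting the order within each chain and the capacities of the sites.

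Indeed, the first object to move in a cycle finds its goal occupied and must be grasped at least twice. Executing the chains one after another attains the resulting bound $n+c$. In any plan attaining it, all other objects go directly to their goals, and action $j+1$ of a chain needs the slot vacated by action $j$.

**Theorem V.1.** For every constant $\eta>0$, approximating TORO-S within $3-\eta$ is NP-hard. This holds for evenly spaced slots on a line, under either of the following restrictions:

- (a) the dependency graph is acyclic, so no buffer is used;
- (b) every slot is occupied, the goal permutes the objects, and there is one buffer site of unlimited capacity.

*Proof:* Fix a small $\varepsilon>0$ and take $F_0$ from Theorem IV.1. Make $J=\lceil1/\varepsilon\rceil$ copies of $F_0$ over disjoint alphabets. Form $F$ by concatenating, in the same order, the $J$ copies of each string. Put
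$$Z=\|F\|,\qquad M=\lceil Z/\varepsilon\rceil,\qquad D=(4MZ)^2 .$$

*Construction.* Number the letters $1,\dots,A$, where $A\le Z$. The slots are the integers $1,\dots,(2A+2)D$, and $r=0$. Letter $a$ has a *left bank* at $2aD$ and a *right bank* at $(2a+1)D$.

Each occurrence of $a$ receives a *block* of $4M$ slots $x_0,\dots,x_{4M-1}$, assigned to the banks of $a$ in the pattern
$$\text{left, left, right, right, left, left, right, right},\ \dots$$
Each of these $4MZ$ slots is placed at its bank plus its own offset from $\{0,\dots,4MZ-1\}$, so the slots are distinct.

For each string of $F$, concatenate its blocks into a chain and create the corresponding objects. The $4M-1$ actions within a block are *inner* actions, and an action between consecutive blocks is a *link*. This is instance (a).

For instance (b), add to each chain a *closing* object whose start is the head and whose goal is the tail. Fill all unused slots with objects already at their goals, and put the buffer site at $0$. Both instances have polynomial size.

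A grasp-optimal plan has at most $5MZ$ actions. Setting all offsets to zero therefore changes its travel by at most $(10MZ+1)\cdot4MZ<3D$. The estimates below use zero offsets.

*Three blocks can share one route.* For $j\equiv1,2,3,0\pmod4$, inner action $j$ respectively stays at the left bank, carries leftward, stays at the right bank, or carries rightward.

Let the end-effector shuttle between the two banks in steps $t=0,1,2,\dots$. For $t\equiv0,1,2,3\pmod 4$ it respectively stays left, moves right, stays right, or moves left. Given up to three blocks of the same letter from different chains, indexed by $i\in\{0,1,2\}$, perform action $j$ of block $i$ at step
$$t=3(j-1)+4i .$$
Every action agrees with the motion of its step, and each block is executed in order. Different blocks use different residues modulo 3, so no step is used twice. The last step is at most $12M+2$, so the route has length at most $(6M+2)D$.

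*Short supersequence.* Suppose $\operatorname{scs}(F_0)\le\varepsilon\|F_0\|$. Then $F$ has a supersequence of length at most $\varepsilon Z$. The occurrences mapped to one of its positions come from different strings. Split them into triples and at most one smaller group. This gives at most $(1/3+\varepsilon)Z$ groups overall.

Process the groups in supersequence order. For each group, perform the links leading into its blocks and then run the shuttle. In (b), also move all closing objects to the buffer at the beginning and to their goals at the end.

Outside the shuttles there are $O(Z)$ legs, each of length $O(ZD)$. Since $Z\le\varepsilon M$,
$$\mathrm{OPT}\le(2+O(\varepsilon))\,MZD. \tag{1}$$

*Long supersequence.* Suppose $\operatorname{scs}(F_0)\ge(1-\varepsilon)\|F_0\|$, and consider any grasp-optimal plan.

In (b), a cycle may be broken at any object, which rotates the order of its actions. The rotation disturbs at most one of the $J$ copies making up its string. Discard the blocks of that copy. Over all cycles this discards at most $Z/J\le\varepsilon Z$ blocks. In (a), nothing is discarded at this stage.

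Assign to each remaining block the time interval from its first inner action to its last. Within each surviving copy of a string, these intervals are disjoint and increasing. Call two blocks adjacent if they have the same letter and their intervals meet. Take a maximal matching for this relation.

Suppose $\mu$ matched pairs belong to one copy of $F_0$. Give each pair a time common to its two intervals, and give every other surviving block of this copy any time in its interval. List the letters by time, writing one letter per pair, and append the strings discarded from this copy. The result is a common supersequence of that copy, of length $\|F_0\|-\mu$. Hence $\mu\le\varepsilon\|F_0\|$, and the whole matching has at most $\varepsilon Z$ pairs.

Discard the matched blocks as well. At least $(1-3\varepsilon)Z$ blocks remain. By maximality, those with the same letter have disjoint intervals. Delete from the action sequence everything except the inner actions of these blocks. By the triangle inequality, this does not lengthen the route.

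Each remaining block has $2M-1$ carries of length $D$. Each of its first $4M-2$ actions is followed either by the next action of the same block or by an action of a different letter. In the first case the empty move goes from $x_{j-1}$ to $x_{j+1}$, which lie in opposite banks. In the second case it also changes banks. Either way its length is at least $D$. Thus
$$\mathrm{OPT}\ge(1-3\varepsilon)Z(6M-3)D=(6-O(\varepsilon))\,MZD. \tag{2}$$

The offset error $3D$ is absorbed in the $O(\varepsilon)$ terms. For small enough $\varepsilon$, the ratio of (2) to (1) exceeds $3-\eta$. ∎

### B. An Algorithmic Solution for TORO-S

The *sweep* of a chain starts at $p_0$. For $j=1,\dots,m$, it goes to $p_j$, performs action $j$, and returns to $p_j$. It has length $3\Lambda(P)$, ends at $p_m$, and visits every location of the chain empty-handed.

A sweep can be interrupted anywhere, but it cannot be started in the middle. The algorithm therefore joins sweeps by directed connections into their entries. Some of these connections may have to leave from buffer sites, so the algorithm also guesses how an optimal plan first reaches each site.

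A *guess* is a set of breaks that use distinct cycles and distinct sites. There are at most $(n+1)^k$ guesses. Relative to a guess, define the following.

- A path has its unique chain as its only *admissible* chain. A cycle with a guessed break has only the chain of that break. Any other cycle has the chains of all its breaks.
- The *anchors* of a component are its slots, together with the site of its guessed break if it has one. An additional *root* node has the single anchor $r$.
- The digraph $H$ has the root and the components as nodes. For each anchor $z$ of a node $X$ and each admissible chain $P$ of a component $Y\ne X$, it has an arc $X\to Y$ of weight
$$2\operatorname{dist}(z,p_1)+3\Lambda(P),$$
where $p_1$ is the entry of $P$.

Every anchor of a component lies on each of its admissible chains.

**Algorithm 1: ToroSlots**

1. Compute a minimum-weight perfect matching between the tails and the heads of the paths.
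2. For every guess, compute a minimum-weight spanning arborescence of $H$ directed away from the root [14]. Keep the lightest one. Its arcs select one chain for each component.
3. Form closed walks, called *loops*. Join the sweeps of the paths by the matching edges, from tail to head. For each site, concatenate the sweeps of the selected chains that use it.
4. Start with the empty walk at $r$, which includes only the root. While some component is not included, choose an arborescence arc $X\to Y$ with $X$ included and $Y$ not. Let $z$ and $p_1$ be the anchor and entry of that arc. At an empty-handed visit to $z$, insert a move to $p_1$, the whole loop containing $Y$, and a move back to $z$. Begin that loop just before the first action of $Y$.

**Theorem V.2.** In any metric, ToroSlots returns a grasp-optimal closed tour with travel at most $3\cdot\mathrm{OPT}$. Its running time is $(n+1)^k$ times a polynomial in the input size, and it never holds more than one object at a site.

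*Proof:* The running time is clear. A loop that begins just before the first action of one of its chains executes all its chains in order, one after another. Different loops use different slots and different sites, so inserting one into another causes no conflict. Every anchor of an included node is visited empty-handed, so Step 4 can always proceed. By Observation V.1, the output is a grasp-optimal plan.

Fix an optimal plan, with loaded distance $L^*$ and empty distance $E^*$. Two claims give the ratio.

*The matching weighs at most $E^*$.* Regard the empty moves of the optimal plan as arcs between locations. One arc leaves after each release, one arrives before each grasp, and $r$ has one further arc in each direction. Every location is therefore balanced, except that each head has one surplus outgoing arc and each tail has one surplus incoming arc. The arcs decompose into closed walks and walks that pair the heads with the tails. The triangle inequality proves the claim.

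*The arborescence weighs at most $3L^*+2E^*$.* For each site used by the optimal plan, take the break of the first cycle to use it. Each cycle uses only one site, so these breaks form a guess. All chains of the optimal plan are admissible for this guess.

For each component $Y$, consider the empty move preceding its first action. This move ends at the entry of the chain of $Y$. It starts at a point $z$ that is either $r$ or the location of the preceding release. If $z$ is a slot, it is an anchor of a component that began before $Y$. If $z$ is a site, it is an anchor of the first cycle to use that site, which also began before $Y$.

Each component thus receives an arc of $H$ from the root or from a component that began earlier. These arcs form a spanning arborescence. They correspond to distinct empty moves, and their chains have total load $L^*$. This proves the claim.

The output consists of the sweeps, the matching edges, and round trips along some of the arborescence arcs. Its travel is at most
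$$E^*+(3L^*+2E^*)=3\cdot\mathrm{OPT}.\qquad∎$$

**Remark 1.** The analysis has to use the dependencies obeyed by the optimal plan. Take two banks at distance $D$, the rest position at the left bank, and one chain with the pattern right, right, left, left, right, right. As the offsets vanish, its only grasp-optimal plan has travel $8D$, whereas a stacker crane tour that ignores dependencies has length $2D$. Comparison with the stacker crane optimum therefore cannot establish ratio 3.

**Remark 2.** The model of [1] permits distinct rest positions $s_M$ and $g_M$. In that case, run the algorithm with $r=s_M$ and append a move to $g_M$. The matching bound increases by at most $\operatorname{dist}(s_M,g_M)$, so the travel is at most $3\cdot\mathrm{OPT}+2\operatorname{dist}(s_M,g_M)$. The exact threshold is claimed only for closed tours.

## VI. Conclusion

Overlaps make tabletop rearrangement hard to approximate even when the feedback vertex set is trivial and the workspace is a line. For slotted instances with closed tours and a fixed number of buffer sites, the travel of grasp-optimal plans can be approximated within 3, and within no smaller constant unless P = NP.

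Two questions remain. The first is whether ratio 3 is achievable in polynomial time when the number of buffer sites is part of the input. The second concerns full trays with bounded total buffer capacity. Only a bounded number of chains can then be active at once, while the reduction above keeps many active, so a better ratio may be possible.

## Appendix: Proof of Lemma IV.1

Two published results are used.

**2-to-1 Games Theorem [12].** A game is a bipartite multigraph with sides $U,V$ and a two-to-one map $\pi_e:[2R]\to[R]$ on each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies a $1-\zeta$ fraction of the edges from games where none satisfies more than a $\zeta$ fraction.

For $f:\mathbb Z_q^m\to\mathbb R$ under the uniform measure, let $T_\rho f(x)$ be the expected value of $f$ when each coordinate of $x$ is independently kept with probability $\rho$ and otherwise resampled. Let $\operatorname{Inf}^{\le d}_i(f)$ be the squared norm of the projection of $f$ onto the characters that involve coordinate $i$ and at most $d$ coordinates in all. This quantity is convex in $f$, and its square root is a seminorm bounded by $\|f\|_2$. For $[0,1]$-valued $f$, its sum over $i$ is at most $d$.

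**Majority Is Stablest [15].** For all $q\ge2$, $\rho\in(0,1)$ and $\gamma>0$, there are $d$ and $\tau>0$, independent of $m$, with the following property. If $f:\mathbb Z_q^m\to[0,1]$ has $\operatorname{Inf}^{\le d}_i(f)\le\tau$ for all $i$, then
$$\mathbb E\big[(T_\rho f)^2\big]\le(\mathbb Ef)^{2/(1+\rho^2)}+\gamma. \tag{3}$$
The theorem in [15] bounds the left side, up to $\gamma$, by the stability at correlation $\rho^2$ of a Gaussian half-space of measure $\mathbb Ef$. Gaussian hypercontractivity gives the form (3).

### A. Construction

Choose the constants in the following order.

1. Put $\rho=1-\varepsilon/4$.
2. Choose an integer $K$ with $K(2/K)^{2/(1+\rho^2)}\le\delta^2/32$, and put $\gamma=\delta^2/(32K)$.
3. Choose $q\ge K$ with $(q+1)^Ke^{-\delta^2q/32}\le\delta/8$.
4. Take $d,\tau$ from (3), and put $h=\lceil16/\tau\rceil$ and $C=8dh^2/\tau$.
5. Choose $\zeta<\min\{\varepsilon/4,\ \delta\tau/(8C)\}$, and take a game with this parameter.

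For each edge, fix a bijection $\sigma_e:[2R]\to[R]\times\{1,2\}$ whose first component is $\pi_e$. The letters are the pairs $(v,y)$ with $v\in V$ and $y\in\mathbb Z_q^{[R]\times\{1,2\}}$. For $x\in\mathbb Z_q^{2R}$, let $\sigma_ex$ be the vector whose coordinate $\sigma_e(i)$ equals $x_i$.

Generate a random string $w=w_0\cdots w_{q-1}$ as follows. Choose $u\in U$ with probability proportional to its degree, and choose $x\in\mathbb Z_q^{2R}$ uniformly. Independently for each $j$:

- choose a uniform edge $e_j=(u,v_j)$ at $u$;
- obtain $x^{(j)}$ from $x+j\mathbf 1$ by resampling each coordinate with probability $1-\rho$;
- set $w_j=(v_j,\sigma_{e_j}x^{(j)})$.

The distribution has polynomial support and can be computed in polynomial time. Rounding its probabilities gives a polynomial-size family $F$ whose uniform distribution is within total variation distance $\min(\varepsilon,\delta)/4$ of it. It therefore suffices to show that $\mathbb E\operatorname{lcs}(S,w)\ge(1-\varepsilon/2)q$ for a suitable $S$ in the YES case, and that $\mathbb E\operatorname{lcs}(S,w)\le3\delta q/4$ for every repetition-free $S$ in the NO case.

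### B. Completeness

Let $\lambda$ satisfy a $1-\zeta$ fraction of the edges. Put $S=B_0B_1\cdots B_{2q-1}$, where $B_t$ lists the letters $(v,y)$ with
$$t\bmod q\in\{y_{(\lambda(v),1)},\ y_{(\lambda(v),2)}\}.$$
Each letter appears at most four times.

Write $t_0=x_{\lambda(u)}\in\{0,\dots,q-1\}$. If $e_j$ is satisfied and coordinate $\lambda(u)$ of $x^{(j)}$ was not resampled, then $w_j$ appears in $B_{t_0+j}$. Since $e_j$ is marginally uniform, this happens with probability at least $1-\zeta-\varepsilon/4\ge1-\varepsilon/2$. These letters form a common subsequence of $S$ and $w$.

### C. Soundness

Suppose no labeling satisfies more than a $\zeta$ fraction of the edges. Let $S$ have no repeated letter. Appending the missing letters, assume that $S$ orders the whole alphabet. For an interval $I$ of $S$, put $f_{v,I}(y)=\mathbf 1[(v,y)\in I]$.

Fix $u$. All the $w_j$ have the same conditional distribution, in which every letter has probability at most $1/q\le1/K$. Split $S$ into $K$ consecutive, possibly empty intervals $I_1,\dots,I_K$, each of conditional probability at most $2/K$. Define
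$$f_{u,t}(x)=\mathbb E_{e=(u,v)}\,f_{v,I_t}(\sigma_ex).$$
Then $\mathbb Ef_{u,t}\le2/K$, and
$$\Pr[w_j\in I_t\mid u,x]=T_\rho f_{u,t}(x+j\mathbf 1).$$
Call $u$ *flat* if $\operatorname{Inf}_i^{\le d}(f_{u,t})\le\tau$ for all $i$ and $t$.

*Flat vertices give short common subsequences.* Let $u$ be flat, and put $G=\max_tT_\rho f_{u,t}$. By (3),
$$\mathbb EG\le\Big(\sum_t\mathbb E\big[(T_\rho f_{u,t})^2\big]\Big)^{1/2}\le\delta/4 .$$

A common subsequence of $S$ and $w$ yields a nondecreasing map $t:\{0,\dots,q-1\}\to[K]$ with $w_j\in I_{t(j)}$ at every matched position. There are at most $(q+1)^K$ such maps.

Given $u$ and $x$, the letters $w_j$ are independent. Hoeffding's inequality and a union bound over the maps show that, except with probability $\delta/8$,
$$\operatorname{lcs}(S,w)\le\sum_jG(x+j\mathbf 1)+\delta q/8 .$$
Each $x+j\mathbf 1$ is uniform, so $\mathbb E[\operatorname{lcs}(S,w)\mid u]\le\delta q/2$.

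*Most vertices are flat.* For $v\in V$, let $\mathcal L(v)$ contain every coordinate $c$ such that $\operatorname{Inf}^{\le d}_c(f_{v,I})\ge\tau/2$ for some interval $I$ of $S$.

To bound $|\mathcal L(v)|$, note that each $f_{v,I}$ indicates an interval in the order induced on the letters of $v$. Normalize ranks in that order to $[0,1]$, divide $[0,1]$ into $h$ equal parts, and group the functions by the parts containing their two endpoints. There are at most $h^2$ groups. Two functions in one group have squared distance at most $2/h\le\tau/8$.

Fix a representative of each group. By the seminorm property, every $c\in\mathcal L(v)$ has low-degree influence at least
$$\big(\sqrt{\tau/2}-\sqrt{\tau/8}\big)^2=\tau/8$$
on some representative. Hence $|\mathcal L(v)|\le h^2\cdot8d/\tau=C$.

Label each non-flat $u$ by an $i$ with $\operatorname{Inf}_i^{\le d}(f_{u,t})>\tau$ for some $t$. By convexity, and because influences are at most one, at least a $\tau/2$ fraction of the edges $e=(u,v)$ at $u$ have $\sigma_e(i)\in\mathcal L(v)$. Label each $v$ with a nonempty list by the first component of a random member of $\mathcal L(v)$. Label all remaining vertices arbitrarily.

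If $\beta$ is the probability that $u$ is not flat, this labeling satisfies an expected fraction of at least $\beta\tau/(2C)$ of the edges. Thus $\beta\le2C\zeta/\tau<\delta/4$, and
$$\mathbb E\operatorname{lcs}(S,w)\le\delta q/2+\beta q\le3\delta q/4.\qquad∎$$
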